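# The Sample Complexity of Structured Learning with Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation (LBP) can mislead the perceptron even when some weight vector makes LBP predict every label correctly. One might expect a better learner to repair this. We show that in general none can. On a binary associative model with four nodes and two weights, no learner, whatever its running time, is guaranteed to find good weights for converged LBP from any fixed number of examples. This holds even when the target weights make LBP agree with exact inference on all of the data. Stopping after $T$ iterations restores learnability, but on five binary nodes $d$ weights already require $\Theta(dT)$ examples. We also determine which graphs behave this way. If every component has at most one cycle, $O(d)$ examples suffice for all $T$. On every other graph, once the number of labels exceeds an absolute constant, the sample complexity is $\Theta(dT)$, and it is infinite at convergence.

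## 1 Introduction

When a structured model is used with approximate inference, its weights are only as good as the predictions that the approximation makes from them. Kulesza and Pereira [1] accordingly call data *algorithmically separable* if some weight vector gives the inference algorithm zero loss. They prove that this condition, with a margin, is enough for the perceptron under LP-relaxed inference. They also give a four-node example in which it is not enough under max-product LBP. In that example the learner is at fault, and they observe that a grid search over the weights would succeed.

A grid search, however, only fits the training set. We ask whether weights fitted to LBP generalize. With exact or LP-relaxed inference on a fixed graph, $O(d)$ examples suffice for $d$ weights. LBP uses the same weights and is meant to approximate the same predictor, so a similar bound seems plausible.

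Two counterexamples show that it is false. The first is the four-node model of [1] with one edge weakened. Its decision boundary under LBP turns out to be a staircase, and along suitable lines in parameter space LBP computes the sign of a sine wave. As a result, no learner can generalize. The second is a five-node model with chaotic messages, on which the number of examples needed grows linearly with the number of iterations. We then carry both examples to every graph that has two cycles in one component, and prove upper bounds that complete the classification.

## 2 Setting

Fix a simple graph $G=(V,E)$ with $k$ labels at each node. A pairwise Markov random field (MRF) has log-potentials $\theta$ and score

$$S(\mathbf y)=\sum_{i\in V}\theta_i(y_i)+\sum_{ij\in E}\theta_{ij}(y_i,y_j).$$

A MAP labeling maximizes this score. The model is log-linear: an input $\mathbf x$ supplies a feature vector in $\mathbb R^d$ for each entry of $\theta$, and that entry is its inner product with the weight vector $\mathbf w$. Features are arbitrary.

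Max-product LBP starts from $m^0=0$ and updates all messages in parallel:

$$m^{t+1}_{ij}(y_j)=\max_{y_i}\Big[\theta_{ij}(y_i,y_j)+\theta_i(y_i)+\sum_{l\in N(i)\setminus\{j\}}m^t_{li}(y_i)\Big].\tag{1}$$

The belief at node $i$ is $\theta_i+\sum_{l\in N(i)} m^t_{li}$. The prediction $\mathrm{LBP}^T_{\mathbf w}(\mathbf x)$ maximizes each belief at iteration $T$, and a tie counts as a failure. The prediction $\mathrm{LBP}^\infty_{\mathbf w}(\mathbf x)$ is the labeling on which these predictions eventually settle, or a failure if there is none. Multiplying $\theta$ by a positive number changes no prediction.

Our examples use labels $\pm1$. A node has *field* $h$ if $\theta_i(1)=h$ and $\theta_i(-1)=0$. An edge has *strength* $J$ if $\theta_{ij}=J\,\mathbb I(y_i=y_j)$. Write $[z]_J$ for the projection of $z$ onto $[-J,J]$, and put $[z]=[z]_1$. We represent a binary message or belief by its value at $1$ minus its value at $-1$. Then (1) becomes

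$$m_{ij}^{t+1}=\operatorname{sign}(J_{ij})\Big[h_i+\sum_{l\in N(i)\setminus\{j\}}m^t_{li}\Big]_{|J_{ij}|}.\tag{2}$$

The labeling that gives every node label $1$ is written $\mathbf 1$. The graph $H(\ell_1,\ell_2,\ell_3)$ consists of two *hubs* joined by three internally disjoint paths of the given lengths.

## 3 Algorithmic learnability

Let $D$ be a discrete distribution over pairs $(\mathbf x,\mathbf y)$, and fix $T\in\{1,2,\dots,\infty\}$. The risk of $\mathbf w$ is $\Pr_D[\mathrm{LBP}^T_{\mathbf w}(\mathbf x)\ne\mathbf y]$.

**Definition 1.** *$D$ is **algorithmically separable** [1] if some $\mathbf w$ has zero risk. It is **doubly separable** if some such $\mathbf w$ also makes $\mathbf y$ the unique MAP labeling throughout the support of $D$.*

A learner is any map, possibly randomized, from samples to weight vectors.

**Definition 2.** *The **sample complexity** $M_T(G,k,d)$ is the least number of i.i.d. examples with which some learner has expected risk below $1/20$ on every algorithmically separable distribution. It is infinite if no number suffices.*

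Our lower bounds use only doubly separable data. Such data tell the learner nothing unusual about the model, so the difficulty must come entirely from inference. The following structure captures that difficulty.

**Definition 3.** *A **trap** of size $q$ on an interval $I=[\tau_0,\tau_1]$ is a family of MRFs $\theta^{i,\phi}(\tau)$, affine in $\tau$ and indexed by $1\le i\le q$ and phases $\phi\in\{0,\dots,7\}$, such that:*

1. *For $\tau\in I$, each MRF has unique MAP labeling $\mathbf 1$.*
2. *For every choice of $\phi_1,\dots,\phi_q$, some $\tau\in(\tau_0,\tau_1)$ makes $\mathrm{LBP}^T$ return $\mathbf 1$ on all the $\theta^{i,\phi_i}(\tau)$.*
3. *For every $\tau\in I$ and every $i$, there is a $\phi$ for which $\mathrm{LBP}^T$ does not return $\mathbf 1$ on $\theta^{i,\phi}(\tau)$.*

**Claim 1.** *Suppose that there is a trap of size $q$, and let $d\ge2$. Every learner using $m$ examples has expected risk at least*

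$$\frac1{10}\Big(1-\frac{m}{q(d-1)}\Big)$$

*on some doubly separable distribution. In particular, $M_T>q(d-1)/2$.*

*Proof.* We adapt the usual argument from unseen examples [2]. Write $\mathbf w=(w_0,\dots,w_{d-1})$. For each block $j=1,\dots,d-1$, let input $\mathbf x_{j,i,\phi}$ have log-potentials $w_0\,\theta^{i,\phi}(w_j/w_0)$, an expression that is linear in $\mathbf w$.

Add two *anchor* inputs to the block, with zero edge log-potentials. At every node they give label $1$ the scores $w_j-\tau_0w_0$ and $\tau_1w_0-w_j$, respectively, and give all other labels score zero. LBP returns $\mathbf 1$ on both anchors exactly when $w_0>0$ and $w_j/w_0\in(\tau_0,\tau_1)$.

Choose phases $\phi_{j,i}$ independently and uniformly. The distribution $D$ first picks a uniform block $j$. It then picks each anchor with probability $1/10$, and otherwise picks $\mathbf x_{j,i,\phi_{j,i}}$ for a uniform $i$. The correct labeling is always $\mathbf 1$. Properties 1 and 2 make $D$ doubly separable, with $w_0=1$.

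Condition on the sampled indices, their phases, and the learner's randomness. This fixes $\mathbf w$ and leaves the unseen phases uniform. If $\mathbf w$ fails on an anchor of block $j$, its risk within that block is at least $1/10$. Otherwise, by property 3, each unseen index in the block is mislabeled with probability at least $1/8$. In either case, the expected risk within the block is at least $1/10$ times its fraction of unseen indices. At most $m$ of the $q(d-1)$ indices were seen. The bound therefore holds on average over the phases, and hence for some choice of them. □

## 4 Unlearnability at convergence

### 4.1 Loopy inference with a weak chord

The graph used in [1], and earlier in [3], is $H(2,2,1)$. It is a four-cycle whose nodes alternate between types $A$ and $B$, with a chord joining the $B$ nodes. The two types have fields $\alpha$ and $\beta$. In [1] all five edges are strong, and the analysis gives the linear rule $\operatorname{sign}(\alpha+\gamma\beta)$ with $\gamma\approx1.089$.

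We give the four cycle edges strength $\Lambda\ge2(|\alpha|+|\beta|)$ and give the chord strength $1$. A nonconstant labeling breaks at least two cycle edges, which costs more than the fields can repay. Hence $\mathbf 1$ is the unique MAP labeling whenever $\alpha+\beta>0$. LBP behaves quite differently: its threshold depends on the integer nearest to $\beta$.

**Claim 2.** *Let $n\ge3$ be an integer, and put $\sigma=1/(n+4)$ and $s=2(\alpha+\beta)$. Suppose that $|\beta+n|\le\frac12-3\sigma$ and $s\ne\sigma$. Then LBP reaches a fixed point in finitely many iterations, and there every message and belief has the sign of $s-\sigma$.*

*Proof.* By symmetry there are three messages: $a_t$ from $A$ to $B$, $b_t$ from $B$ to $A$, and $c_t$ along the chord. They satisfy

$$a_{t+1}=[\alpha+b_t]_\Lambda,\qquad b_{t+1}=[\beta+a_t+c_t]_\Lambda,\qquad c_{t+1}=[\beta+2a_t].\tag{3}$$

Put $Y_t=\beta+2a_t$ for $t\ge0$. Eliminating $b_t$ and $c_t$ gives

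$$Y_{t+2}=\Pi\big(Y_t+s+2[Y_{t-1}]\big),\qquad Y_{-1}=0,\quad Y_0=\beta,\quad Y_1=s-\beta.\tag{4}$$

Here $\Pi$ projects onto the interval $\beta+2\big([-\Lambda,\Lambda]\cap[\alpha-\Lambda,\alpha+\Lambda]\big)$. That interval contains $[-R,R]$, where

$$R=2(\Lambda-|\alpha|)-|\beta|\ge3|\beta|\ge|\beta|+5.$$

We first show that the threshold value of $s$ gives a bounded orbit. Let $Z_t$ solve (4) with $s$ replaced by $\sigma$ and with $\Pi$ omitted. Write $-\beta=n+r$. For $1\le t\le n+2$,

$$Z_t=\begin{cases}n+r-t+1+(t+1)\sigma/2,&t\text{ odd},\\ -n-r+t-2+t\sigma/2,&t\text{ even}.\end{cases}\tag{5}$$

This follows by induction, because for $0\le t\le n$ the odd terms are at least $1$ and the even terms are at most $-1$.

For $|\rho|\le\frac12-2\sigma$, the recurrence for $Z$ has the following solution of period eight:

$$\begin{array}{llll}
\tfrac12+\rho-\sigma,&\tfrac12-\rho-\sigma,&-\tfrac32+\rho,&\tfrac32+\rho-2\sigma,\\[2pt]
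-\tfrac12-\rho-\sigma,&-\tfrac12+\rho-\sigma,&\tfrac32-\rho,&-\tfrac32-\rho-2\sigma.
\end{array}\tag{6}$$

To check this by substitution, note that entries 1, 2, 5 and 6 lie in $[-1,1]$, while the others have absolute value between $1$ and $2$.

If $n$ is even, then $Z_n\le-1$, and by (5) the terms $Z_{n+1},Z_{n+2}$ are entries 1 and 2 with $\rho=r$. If $n$ is odd, then $Z_n\ge1$, and they are entries 5 and 6 with $\rho=r+\sigma/2$. In both cases $Z$ follows (6) from then on. Thus $|Z_t|\le|\beta|+1\le R-4$ for all $t$, and $|Z_t|\le2$ eventually.

Now suppose $s>\sigma$. Projection is monotone and $\Pi(z)\ge\min(z,R)$. Induction therefore gives $Y_t\ge Z_t$ and

$$Y_{t+2}-Z_{t+2}\ge\min\{4,\;Y_t-Z_t+s-\sigma\}.$$

So $Y_t\ge2$ for all large $t$. From then on $Y_{t+2}=\Pi(Y_t+s+2)$, and $Y$ reaches the upper end of its interval in finitely many steps. The messages then become constant, with $c=1$, $a\ge\Lambda-|\alpha|$ and $b\ge\Lambda-|\alpha|-|\beta|$. These are positive, as are the beliefs $\alpha+2b$ and $\beta+2a+c$.

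If $s<\sigma$, the same argument applies with signs and inequalities reversed, using $s-2<0$ in the last step. □

### 4.2 Learning with converged LBP

The staircase of Claim 2 follows the hyperbola $s=1/(|\beta|+4)$. Far from the origin the hyperbola is almost straight, so a single tangent line crosses many steps.

**Theorem 1.** *On $H(2,2,1)$ with two labels, $\mathrm{LBP}^\infty$ has traps of every size. They are associative, and $\tau$ enters only through the fields. Consequently $M_\infty=\infty$ already for $d=2$.*

*Proof.* Given $q$, put $U=8^q+1$ and $P=16U^2$. For $u\in[0,U]$, define an MRF by

$$\beta=u+4-P,\qquad 2(\alpha+\beta)=\frac1P+\frac u{P^2},\qquad\Lambda=4P.\tag{7}$$

It is affine in $u$. We have $|\alpha|,|\beta|\le P$ and $\alpha+\beta>0$, so its unique MAP labeling is $\mathbf 1$.

Let $\nu$ be the integer nearest to $u$, and suppose $\frac18\le|u-\nu|\le\frac38$. Claim 2 applies with $n=P-4-\nu$, since $\beta+n=u-\nu$ and $n+4\ge24$. Moreover,

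$$(n+4)s-1=\frac1P\Big(u-\nu-\frac{u\nu}P\Big),\qquad 0\le\frac{u\nu}P\le\frac1{16}.$$

For these $u$, LBP therefore converges to

$$\operatorname{sign}(u-\nu)\,\mathbf 1=\operatorname{sign}(\sin2\pi u)\,\mathbf 1.\tag{8}$$

Take $I=[0,1]$, and let $\theta^{i,\phi}(\tau)$ be the MRF (7) with $u=8^i\tau+\phi/8$. We have already checked property 1.

For property 2, give $\tau$ a finite octal expansion whose first digit is $4$ and whose $(i+1)$th digit is $1-\phi_i$ modulo $8$. Then $8^i\tau+\phi_i/8$ has fractional part in $[\frac18,\frac14]$, and (8) gives $\mathbf 1$.

For property 3, whatever $\tau$ and $i$ are, some phase puts the fractional part of $u$ in $[\frac58,\frac78]$. There (8) gives $-\mathbf 1$. Claim 1 completes the proof. □

### 4.3 Discussion

For every sample size and every learner, there is thus a doubly separable distribution on which the expected risk is nearly $1/10$ or more. Nonconvergence is not the cause, since every run used for properties 2 and 3 reaches an exact fixed point. A grid search can fit the sample, but the sample reveals only a few digits of $\tau$, and LBP reads other digits on new inputs.

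Kulesza and Pereira show that approximation can reduce the expressivity of a model. The same example shows that it can also raise expressivity without limit, and that this is not peculiar to max-product.

**Corollary 1.** *For every $q$, there are $q$ inputs on $H(2,2,1)$ on which $\mathrm{LBP}^\infty_{\mathbf w}$, with $\mathbf w\in\mathbb R^2$, realizes all $2^q$ assignments of the outputs $\pm\mathbf 1$. The same holds for sum-product LBP.*

*Proof.* Use the inputs of phase $0$, and take $\mathbf w=(1,\tau)$ with the relevant digits of $\tau$ in $\{1,5\}$.

For sum-product, multiply $\mathbf w$ by $\kappa$ and divide the messages by $\kappa$. A log-sum-exp of two terms exceeds their maximum by at most $\log2$. So (3) holds with error at most $\epsilon=(\log2)/\kappa$, and (4) with error at most $6\epsilon$.

Only finitely many runs are involved. For large $\kappa$, each therefore reaches three consecutive values $Y_t$ that have the sign of the max-product limit and absolute value at least $R-1$. By (4), this persists when $6\epsilon\le1$, because $|s|\le1$. Since $R\ge5P$, equation (3) then gives $b_t$ and $c_t$ that same sign, with $|b_t|\ge P$. Both beliefs keep that sign forever. □

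Both predictors thus have infinite VC dimension. By [2], algorithmically separable data remain unlearnable even if the learner may return an arbitrary predictor in place of a weight vector.

## 5 The cost of each iteration

The runs in Section 4 take time exponential in $q$. This leaves room for a sample complexity that grows only logarithmically in $T$. Our second example shows that the growth is linear.

### 5.1 Loopy inference with one repulsive edge

We use a standard reparameterization (see [4]). Given any messages $\mu$, put

$$\theta_i'=\theta_i+\sum_{l\in N(i)}\mu_{li},\qquad \theta'_{ij}(y_i,y_j)=\theta_{ij}(y_i,y_j)-\mu_{ij}(y_j)-\mu_{ji}(y_i).\tag{9}$$

Scores are unchanged. If $m^t$ is the run on $\theta$ started from $\mu$, then (1) shows that $m^t-\mu$ is the run on $\theta'$ started from zero. The two runs have the same beliefs. We may therefore build a trap from a single MRF with initial messages affine in $\tau$.

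Consider $H(L,L,L)$ with $L\ge2$. The hubs have field $\frac12$ and all other nodes have field zero. One edge of the third path has strength $-1$, and every other edge has strength $5$. The strong edges connect all the nodes, so $\mathbf 1$ is the unique MAP labeling, and it wins by a margin of $1$.

For $v\in[0,1]$, define

$$u_{-1}=v+1,\qquad u_0=v,\qquad u_{n+1}=u_n+1-2[u_{n-1}].\tag{10}$$

Call $n$ a *return* if $u_{n-1}\ge1$ and $0\le u_n\le1$. After a return with value $v$, the next five terms are

$$v-1,\quad-v,\quad3-3v,\quad4-v,\quad\max(3-v,\;5v-1).\tag{11}$$

The last of these lies in $[\frac73,4]$, and each of the next three steps subtracts $1$. So another return occurs seven or eight steps after the first, and the sequence stays in $[-1,4]$.

**Claim 3.** *There are initial messages, affine in $v$, with the following property. Put $N=\lfloor T/L\rfloor$. If $N-5$ is a return, then $\mathrm{LBP}^T$ outputs $\mathbf 1$. If $N-1$ is a return, it does not.*

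*Proof.* Put $z_n=(u_n-\frac12)/2$, so that $z_{n+1}=\frac12+z_n-[u_{n-1}]$. Consider the $e$th edge of a path, counted from either hub and directed away from that hub. With $n=\lfloor(t-e)/L\rfloor$, we claim that its message at iteration $t$ is

- $z_{n+1}$ on the first two paths;
- $u_n$ on the third path before the repulsive edge;
- $-[u_n]$ on the third path from the repulsive edge onward.

At $t=0$, this defines the initial messages. Along a path, (2) copies messages forward, since no strong edge saturates. At iteration $t$, with $n=\lfloor t/L\rfloor$, a hub receives $z_n$, $z_n$ and $-[u_{n-1}]$. It therefore passes $z_{n+1}$ into the first two paths and $\frac12+2z_n=u_n$ into the third. This proves the formulas by induction.

At iteration $T$, each hub has belief $u_N-[u_{N-1}]$. By (11), this is $-1$ if $N-1$ is a return. Every other belief is either $z_n+z_{n'}$ with $n,n'\in\{N,N+1\}$, or $u_n-[u_{n'}]$ with $n,n'\in\{N-1,N\}$. If $N-5$ is a return, then $u_{N-1},u_N,u_{N+1}\ge\frac43$, and all beliefs are at least $\frac13$. □

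### 5.2 Learning with truncated LBP

**Theorem 2.** *On $H(L,L,L)$ with two labels, for every finite $T\ge104L$, $\mathrm{LBP}^T$ has a trap of size*

$$q=\Big\lfloor\frac{\lfloor T/L\rfloor-54}{50}\Big\rfloor.$$

*In particular, $M_T=\Omega(dT)$ on the five-node graph $H(2,2,2)$ for $d\ge2$.*

*Proof.* Let $I=[\frac23,1]$. The maps

$$g_7(v)=\frac{v+3}5,\qquad g_8(v)=\frac{v+4}5$$

send $I$ into itself. By (11), for $v\in I$ and $j\in\{7,8\}$, the sequence started at $g_j(v)$ has a return at time $j$, with $u_{j-1}=v+1$ and $u_j=v$. Every integer $j\ge42$ is a sum of sevens and eights. Composition thus gives an affine map $g_j:I\to I$ with the same property for each such $j$.

Put $N=\lfloor T/L\rfloor$ and $t_{i,\phi}=50i+\phi+5$, so that $t_{i,\phi}\le N-42$. Let $\theta^{i,\phi}(\tau)$ be the MRF of Claim 3, transformed by (9), with $v=g_{N-t_{i,\phi}}(\tau)$. Its sequence around time $N$ agrees with the sequence started at $\tau$ around time $t_{i,\phi}$.

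Property 1 holds because (9) preserves scores. For property 2, take

$$\tau=g_7\circ g_{43+\phi_1}\circ g_{50+\phi_2-\phi_1}\circ\cdots\circ g_{50+\phi_q-\phi_{q-1}}(1).$$

Then $\tau\in[\frac{11}{15},\frac45]$, and its sequence has a return at every time $50i+\phi_i=t_{i,\phi_i}-5$. Claim 3 gives the output $\mathbf 1$.

For property 3, recall that returns are at most eight steps apart. One of the eight consecutive times $t_{i,0},\dots,t_{i,7}$ therefore immediately follows a return, and Claim 3 shows that this phase is mislabeled. □

For $L=d=2$, the resulting distributions have features bounded by an absolute constant. The separating vector $(1,\tau)$ has margin at least $1/15$, both in the score and in every final belief. The perceptron with exact inference consequently makes $O(1)$ mistakes on these data [5], whereas every learner needs $\Omega(T)$ examples to find weights for LBP. Neither margin can give LBP a bound independent of $T$.

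## 6 Learning bounds for arbitrary graphs

The examples above use special path lengths. We now show that, given enough labels, only the presence of two cycles matters. Constants in this section may depend on $G$ and $k$, but not on $d$ or $T$.

### 6.1 Lower bounds

An *immersion* $\pi:H\to G$ is a graph homomorphism that is injective on the neighbors of each node. The next claim is a variant of the familiar fact that message passing cannot distinguish a graph from its covers [6].

**Claim 4.** *Suppose that $\pi:H\to G$ is an immersion and that each node of $G$ has at most $F$ preimages. A binary trap on $H$ gives a trap on $G$, of the same size and for the same $T$, for every $k\ge2^F$.*

*Proof.* Let a label of $v\in V$ be a binary labeling of $\pi^{-1}(v)$, with the all-ones labeling serving as label $1$. Give each node and edge of $G$ the sum of the log-potentials above it. Scores on the two graphs then agree.

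The edges above any edge $vv'$ form a matching. If the messages into $v$ are sums of the corresponding messages on $H$, up to constants, the maximization in (1) splits over the nodes of $\pi^{-1}(v)$. A matched node contributes its message on $H$, and an unmatched node contributes a constant. By induction, all messages and beliefs on $G$ are sums of those on $H$, up to constants. The predictions therefore agree.

Finally, bring each label set up to size $k$ by copying a label and lowering the node log-potential of each copy by $1$. The copies affect no maximum and are never predicted. □

**Theorem 3.** *Suppose that some component of $G$ contains two distinct cycles, and let $k\ge2^{35}$ and $d\ge2$. Then $M_\infty=\infty$, and $M_T=\Omega(dT)$ for all sufficiently large $T$. Both bounds hold even for doubly separable data.*

*Proof.* We first find a cycle $p$ through a node $o$, together with a non-backtracking walk $r$ from $o$ to $o$ whose first and last edges are not on $p$. A bar denotes reversal. The component contains one of three subgraphs.

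- Two cycles meeting only at $o$. Let them be $p$ and $r$.
- Two disjoint cycles $p,p'$ joined by a path $e$ starting at $o$. Take $r=e\,p'\bar e$.
- Three internally disjoint paths $a,b,c$ from $o$ to another node. Take $p=a\bar b$ and $r=c\,\bar a\,b\,\bar c$.

In each case, $r$ leaves any given node at most twice. The three walks

$$W_1=p\,r\,p\,r\,p,\qquad W_2=\bar p\,r\,\bar p\,r\,\bar p,\qquad W_3=r\,p\,p\,p\,r$$

are non-backtracking and have the same length $L=3|p|+2|r|$. Their first edges are distinct, as are their last edges. They therefore define an immersion of $H(L,L,L)$. Likewise, $W_1W_1$, $W_2W_2$ and $W_3$ define an immersion of $H(2L,2L,L)$.

Each $W_i$ leaves any given node at most seven times. Counting departures counts the first hub three times and the second not at all, and both map to $o$. So in both immersions each node has at most $35$ preimages. Claims 1 and 4 and Theorem 2 now give the bound for finite $T$.

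For $T=\infty$, replace each edge in Theorem 1 by a path of $L$ edges of the same strength, with zero fields at the new nodes. This gives $H(2L,2L,L)$. By (2), the $e$th edge of such a path carries at iteration $t$ the original message from iteration $\lfloor(t-e)/L\rfloor+1$. The runs used for properties 2 and 3 end with all messages of one sign, so the new nodes receive the same label as the old ones.

Property 1 is also preserved. A disagreement between the ends of a path costs at least as much as before, and a disagreement inside a path with equal ends has positive cost. Claims 1 and 4 complete the proof. □

### 6.2 Upper bounds

On a single cycle, LBP repeatedly applies a matrix in the max-plus algebra, where $(A\otimes m)(y)=\max_{y'}(A_{yy'}+m(y'))$. We need two facts about the powers $A^j$ of a $k\times k$ matrix with finite entries.

The first is the cyclicity theorem [7]: there is a real $\lambda$ such that, for all sufficiently large $j$, every entry of $A^{j+k!}$ equals the corresponding entry of $A^j$ plus $k!\lambda$. The second is essentially Kuo's bound on Viterbi sequences [8], and we include a proof.

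**Claim 5** (adapted from [8]). *Each entry of $A^j$ is a maximum of linear forms in the entries of $A$, with nonnegative coefficients. The number of forms needed is bounded in terms of $k$ alone.*

*Proof.* An entry maximizes $\mathbf z\cdot A$ over the arc-count vectors $\mathbf z$ of walks of length $j$ with given ends. Only the vertices of their convex hull are needed. Decompose a walk into a simple path and simple cycles. Suppose that distinct cycles $C,C'$, with arc-count vectors $\mathbf z_C,\mathbf z_{C'}$, each occur more than $k$ times. Then

$$\mathbf z\pm\big(|C'|\,\mathbf z_C-|C|\,\mathbf z_{C'}\big)$$

have the same support, total and degree imbalances as $\mathbf z$. By Euler's theorem they are also count vectors of such walks, so $\mathbf z$ is not a vertex. A vertex therefore has at most one cycle occurring more than $k$ times. The multiplicity of that cycle is determined by $j$ and the rest of the decomposition, for which there are boundedly many choices. □

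**Theorem 4.** *For every $G$ and $k$, we have $M_T=O(dT)$. If every component of $G$ has at most one cycle, then $M_T=O(d)$ uniformly over $T\in\{1,2,\dots,\infty\}$. Any learner that fits its sample attains these bounds.*

*Proof.* If the error sets of a class have VC dimension $\Delta$, then $O(\Delta+1)$ examples give every consistent learner expected risk below $1/20$ on separable data [2]. It suffices to bound $\Delta$.

Suppose that the prediction is determined by the signs of $K$ linear forms in $\theta$. On $m\ge d$ inputs, these become $mK$ linear forms in $\mathbf w$, which have at most $(2emK/d)^d$ sign patterns. Shattering requires this number to be at least $2^m$. Hence

$$\Delta=O(d\log 2K).\tag{12}$$

Unrolling (1) writes each belief at iteration $T$ as a maximum of linear forms in $\theta$, with integer coefficients between $0$ and $|V|^T$. There are at most $(|V|^T+1)^{\dim\theta}$ such forms, and the signs of their pairwise differences determine the prediction. Thus $\log K=O(T)$, which proves the first bound.

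Now suppose that every component has at most one cycle. Call a function of $\theta$ *tame* if it is a maximum of a number of linear forms bounded in terms of $G$ and $k$. Tameness is preserved by multiplication by nonnegative constants and by boundedly many sums and maxima.

Messages in tree components, and messages directed toward a cycle, are constant from iteration $|V|$ onward, so they are tame. For $t\ge|V|$, the message on each directed edge of a cycle of length $\ell$ then satisfies

$$m^{t+\ell}=A\otimes m^t,$$

where $A$ depends on the edge but not on $t$, and has finite, tame entries. By Claim 5, these messages are tame uniformly in $t$. Induction on the distance from the cycle gives the same conclusion for messages directed away from it, and hence for all beliefs. So $K=O(1)$ for every finite $T$, and (12) gives $\Delta=O(d)$.

For $T=\infty$, cyclicity shows that the messages, up to additive constants, are eventually periodic with period $Q=|V|!\,k!$. Shattering a sample involves only finitely many pairs $(\mathbf x,\mathbf w)$. Choose $T_0$ beyond which all their runs are periodic. For these pairs, $\mathrm{LBP}^\infty$ is determined by the predictions at iterations $T_0,\dots,T_0+Q-1$, and thus by the signs of $QK=O(1)$ linear forms. The counting behind (12) again gives $\Delta=O(d)$. □

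The same counting gives $O(d)$ for exact and LP-relaxed inference on any fixed graph, since each maximizes a linear function over a fixed finite set. Theorem 4 also shows that the four nodes in Theorem 1 are the fewest possible.

## 7 Related work

The theory that followed [1] has mostly concerned relaxations. Finley and Joachims [9] compare relaxed and heuristic inference inside structural SVMs, and Meshi et al. [10] show that tightness of the LP relaxation generalizes from training data to test data. Cortes et al. [11] and Bello et al. [12] give upper and lower sample bounds for predictors that maximize the score exactly. Stoyanov et al. [13] and Domke [14] train weights directly on the output of approximate message passing, which is the kind of learning studied here.

Heinemann and Globerson [15] and Pitkow et al. [16] identify marginals that belief propagation or the Bethe approximation cannot reproduce. Those are limits on expressivity. In our examples perfect weights exist, but the data cannot identify them.

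The closest bounds we know are those of Adiga et al. [17] for neural belief propagation decoders. They are upper bounds that grow with the number of iterations, for networks with new weights at each iteration. We know of no earlier lower bound showing that such growth is necessary for belief propagation. Theorems 2–4 establish it with a fixed set of weights, find its exact order in our setting, and identify the graphs on which it occurs.

Capacity is known to grow with running time for recurrent neural networks [18], and graph neural networks with one parameter can have infinite VC dimension over graphs of unbounded size [19]. In our lower bounds the graph is fixed, and the update rule is prescribed by LBP.

Several ingredients are classical. These include shattering with a sine function [20] and counting the linear pieces of an inference procedure, as in Elizalde and Woods [21]. Weiss [22] showed that max-product is especially well behaved on a single cycle. Chaos in iterative decoding was studied by Kocarev et al. [23].

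## 8 Conclusion

Algorithmic separability guarantees that good weights for LBP exist, but it does not guarantee that any learner can identify them. The graphs on which converged max-product is learnable for every label set are exactly those with at most one cycle in each component. On all other graphs, with enough labels, the number of iterations multiplies the number of weights in the worst-case sample complexity. Limiting the iterations therefore controls capacity as well as running time.

Two questions remain open. Our counterexamples are binary, but the transfer to arbitrary graphs uses $2^{35}$ labels, and we do not know whether the same classification holds with two. Our results also concern parallel, undamped updates. Damping suppresses the oscillation used in Section 4, and it would be useful to know whether it can restore learnability.
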